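# Noise-Driven Competition and Undecidability of the Stationary Distribution of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziyin, Li and Ueda used their law of balance to find the stationary distribution of stochastic gradient descent (SGD) in a diagonal linear network whose units all read the same input. We show that the long-run distribution of SGD has no general solution once the units read different inputs, even with one hidden layer, bounded data and an arbitrarily small learning rate. We construct data distributions that share a single loss function, on which gradient flow converges to the optimal model. Their sampling noise makes the units compete according to any prescribed payoff matrix. With six features and a finite training set, the time averages of SGD almost surely have no limit. With a larger, fixed number of features, the noise simulates a universal computer, and it is undecidable whether SGD settles into a stationary distribution. The proofs treat the discrete algorithm over an infinite time horizon.

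## I. Introduction

With a constant learning rate and noisy data, SGD keeps moving, so the outcome of training is usually described by a stationary distribution. This description presumes that the algorithm approaches such a distribution and that the distribution can be calculated. We test both presumptions on the diagonal linear network

$$f(x)=\sum_{k=1}^d u_kw_kx_k,\qquad \ell=\tfrac12(f(x)-y)^2 .$$

Each step draws one independent sample and sets $\theta\leftarrow\theta-\eta\nabla_\theta\ell$, where $\theta=(u,w)$. The training loss is $L=\mathbb E\ell$, and the vector with entries $v_k=u_kw_k$ is called the model. With $a=(u+w)/2$, $b=(u-w)/2$ and $r=y-f(x)$, the update is exactly

$$a_k\leftarrow a_k(1+\eta rx_k),\qquad b_k\leftarrow b_k(1-\eta rx_k),\qquad v_k=a_k^2-b_k^2. \tag{1}$$

Thus $u_k^2-w_k^2=4a_kb_k$ is multiplied by $1-\eta^2r^2x_k^2$. This is the discrete form of the law of balance of Ziyin, Li and Ueda [1].

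Early calculations of stationary distributions used a constant or loss-proportional noise covariance [2,3]. Ref. [1] keeps the exact covariance and solves the diffusion approximation, at any width and depth, when $x_1=\dots=x_d$. It leaves richer models as an open direction. Matrix networks have been solved under assumptions that decouple their modes [4,5], and convergence of the discrete chain is known for separable losses [6]. For diagonal networks that interpolate the data, noise changes the solution selected [7,8]. Noise can also produce circulating currents [9] and rotation along a manifold of minimizers [10]. Both effects are compatible with convergent time averages.

Less regular behavior is known in population and game dynamics. Cyclic competition can destroy time averages [11,12], and its stochastic version is studied in [13]. Replicator flows can simulate machines [14,15], as can the deterministic Skorokhod problem [16]. Gradient methods can be programmed through the order of the examples [17] or through the architecture [18]. Persistent randomness is an obstacle to such constructions. Ref. [16] names the control of random trajectories over infinite time as the missing step in its setting, and generic additive noise makes invariant measures computable [19].

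We show that ordinary sampling noise can itself carry the program. It implements an arbitrary game while the loss function stays fixed (Section II). This gives a six-feature training set on which SGD never becomes stationary, and a fixed data distribution for which stationarity is undecidable (Section III). To our knowledge, neither behavior was known to arise from SGD noise on a landscape where gradient flow finds the optimum. Cyclic competition and the encoding of counter machines in continuous dynamics are ideas from the works above. The new step is their realization by SGD noise, with errors controlled for all time. Proofs are collected in Appendix A.

## II. Noise-Driven Competition on a Fixed Landscape

### A. Many Data Distributions with One Loss Function

Let $d=2n$, and group the features into pairs $(i+,i-)$, $i=1,\dots,n$. Let $K$ be an $n\times n$ matrix with zero diagonal and $\|K\|:=\sum_{ij}|K_{ij}|\le1/2$.

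Draw $s$ uniformly from $\{\pm1\}^n$. Independently, draw $(\omega,\zeta)\in\{\pm1\}^n\times\{\pm1\}^n$ with probability $4^{-n}(1+\omega^TK\zeta)$. The distribution $\mathcal D_{\eta,K}$ produces two kinds of samples:

$$\begin{aligned}
&\text{plain, with probability }1-\eta^2: && x_{i\pm}=1\pm s_i, && y=1;\\
&\text{marked, with probability }\eta^2: && x_{i\pm}=(1+\eta^2\zeta_i)\Big(1\pm s_i\frac{1+\omega_i}{2}\Big), && y=1.1 .
\end{aligned}\tag{2}$$

**Proposition 1.** *Let $0<\eta<1$. The loss $L$ of $\mathcal D_{\eta,K}$ does not depend on $K$. It is strictly convex in $v$, with minimizer $v_k^*=(1+\eta^2/10)/(2n+2\eta^6)$ for every $k$. Under gradient flow, $v\to v^*$ from every initialization with all $u_k+w_k\neq0$.*

In the terminology of [1], $K$ is a noise parameter and is absent from the landscape. Gradient flow gives every feature the same weight.

### B. Law of Competition

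For each pair, define

$$V_i=a_{i+}^2+a_{i-}^2,\qquad Z_i=\log(a_{i+}^2a_{i-}^2),\qquad Y_i=\log(a_{i+}^2/a_{i-}^2).$$

Let $V=\sum_iV_i$, and let $p_i=V_i/V$ be the share of pair $i$. A pair $i$ *trails* at time $t$ if $Z_i\le\max_jZ_j-t^{0.7}$. A pair *leads* if all other pairs trail.

It is convenient to label the initial time $t_0$. An initial state is *admissible* if, for all $k$ and $i$,

$$0<a_k^2\le2,\qquad V\ge1/3,\qquad |Y_i|\le t_0^{0.6},\qquad b_k^2\le e^{-t_0}.$$

Write $[F]_{t'}^t=F(t)-F(t')$ and $\kappa=\eta^6/5$. Let $\mu_t$ be the empirical distribution of the models $v$ visited up to time $t$. Convergence of distributions always means weak convergence.

**Theorem 1.** *Fix $n\ge2$. There is a constant $C_1$ such that the following holds for every sufficiently small $\eta>0$. There are a constant $C_2$ and numbers $\gamma_0,\gamma_1,\gamma_2$, independent of $K$, with*

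$$|\gamma_0|+|\gamma_1-1|+|\gamma_2|\le C_1\eta .$$

*The $\gamma$'s are computable if $\eta$ is rational. Define*

$$B_{ii}=0,\qquad B_{ij}=\gamma_0+\gamma_1K_{ij}+\gamma_2K_{ji}\quad(i\ne j). \tag{3}$$

*Run SGD on $\mathcal D_{\eta,K}$ from an admissible state. With probability tending to one as $t_0\to\infty$, uniformly in that state, the following hold for all $t_0\le t'\le t$.*

*(a) At time $t$ we have $a_k^2\le2$, $V\ge1/3$ and $b_k^2\le e^{-\eta^5t}$. Every trailing pair has $V_i\le e^{-t^{0.6}}$.*

*(b) For all $i,j$,*

$$\Big|[Z_i-Z_j]_{t'}^t-\kappa\sum_{\tau=t'}^{t-1}\big((Bp(\tau))_i-(Bp(\tau))_j\big)\Big|\le C_1\eta\kappa(t-t')+C_2t^{0.6}.$$

*(c) If $q$ leads throughout $[t',t)$, then for all $i$,*

$$\big|[Z_i-Z_q]_{t'}^t-\kappa B_{iq}(t-t')\big|\le C_2t^{0.6}.$$

*(d) If $q$ leads at all large times, then eventually $v_{q\pm}\ge1/4$, and $\mu_t$ converges to a stationary distribution $\pi_q$ in which only pair $q$ is nonzero.*

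Equation (3) can be inverted for small $\eta$. Hence every matrix $B$ with zero diagonal and $\|B\|\le1/4$ occurs. Part (b) says that the pairs approximately follow replicator dynamics with payoff matrix $B$. Part (c) removes the error that is linear in time, which is what permits a computation of unbounded length.

The mechanism is visible at second order, where the increment of $Z_i$ is

$$2\eta r(x_{i+}+x_{i-})-\eta^2r^2(x_{i+}^2+x_{i-}^2).$$

The first term is almost the same for all pairs. Thus $Z_i-Z_j$ is nearly conserved, like the log-ratios behind the memory effect in Theorem 3 of [1]. The second term is the gradient noise that drives the law of balance, and its size depends on $\omega_i$. Pair $j$ shifts the residual of a marked sample by $-\eta^2\zeta_jV_j$, and $\mathbb E[\omega_i\zeta_j]=K_{ij}$. Pair $j$ therefore raises or lowers the noise felt by pair $i$, and this influence need not be reciprocal.

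## III. Stationary Distribution with Several Features

We say that a run *settles* if $\mu_t$ converges. If the law of $v(t)$ converges, then so does the time-averaged law $\mathbb E\mu_t$. Section III A shows that both kinds of convergence can fail. Section III B shows that the failure cannot be predicted.

### A. Six Features without a Limiting Distribution

**Theorem 2.** *For every sufficiently small rational $\eta>0$, there is a finite training set with rational inputs in $[0,3]^6$ and labels in $\{1,1.1\}$ on which SGD with uniform sampling has the following properties.*

1. *From every initialization with $u=w$ and $0<|u_k|\le1$ for all $k$, the iterates are bounded, and almost surely the run does not settle.*
2. *For a nonempty open set of initializations in $\mathbb R^{12}$, the time-averaged law $\mathbb E\mu_t$ does not converge.*

The three pairs play rock–paper–scissors. Stationary distributions exist, for example the $\pi_q$, but each is overturned by the next pair in the cycle. Part 1 includes the usual small initialization $u=w=\alpha\mathbf 1$. The layers are then exactly balanced at all times, so balance does not imply stationarity.

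### B. Undecidability

**Theorem 3.** *There are an integer $n$ and a pair $\star$ with the following property. For every sufficiently small rational $\eta>0$, there are a matrix $K$ with computable entries and an algorithm that maps each Turing machine $M$ to a rational point $\theta_M$. Run SGD on $\mathcal D_{\eta,K}$ from any point of a suitable open neighborhood of $\theta_M$. With probability at least $0.99$, the iterates are bounded, every $u_k^2-w_k^2$ decays exponentially, and the following hold.*

1. *If $M$ halts, then $\mu_t\to\pi_\star$, and eventually $v_{\star\pm}\ge1/4$.*
2. *If $M$ does not halt, then the run does not settle, and $v_{\star\pm}\to0$.*

*In the second case, $\mathbb E\mu_t$ does not converge either.*

The network, the data distribution and the learning rate are fixed. Only the initialization depends on $M$.

**Corollary 3.1.** *For this fixed learning problem, no algorithm taking a rational initialization as input can approximate either of the following:*

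- *the probability that the run settles, to within $0.4$;*
- *the long-run weight $\limsup_t\mathbb E\min(1,|v_{\star+}(t)|)$, to within $0.1$.*

Indeed, at $\theta_M$ these numbers are at least $0.99$ and $0.2475$ if $M$ halts. Both are at most $0.01$ otherwise.

No effectively evaluable formula can therefore describe the long-run distribution of SGD for general diagonal linear networks. By Proposition 1, gradient flow on the same data, from the same points, always converges to the explicit model $v^*$.

### C. Scope of the Construction

The data depend on $\eta$, and we make no claim about fixed data as $\eta\to0$. The competing models differ by order one in their weights but only slightly in their loss. Theorem 3 uses very small initial weights and tuned sampling probabilities, which are computable but need not be rational. Part 1 of Theorem 2 needs neither. All results concern SGD with batch size one; we do not analyze its diffusion approximation.

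## IV. Conclusion

With a common input, the law of balance reduces SGD to a solvable one-dimensional process. With several inputs, the same noise term can couple the units through an arbitrary matrix. Six features then suffice to prevent stationarity, and a fixed larger number makes it undecidable. It remains open whether fewer than six features suffice at small learning rates, and whether undecidability persists for uniform sampling from a rational training set.

## Appendix A: Theoretical Considerations

### 1. Background

The *drift* of a quantity is the conditional expectation of its next increment. Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $n$, while $O_\eta(\cdot)$ may also depend on $\eta$. We first take $\eta$ small and then $t_0$ large. Three standard facts are used.

**Martingales.** Suppose a martingale starts from zero at time $t_0$ and has increments bounded by $A$. By the Azuma–Hoeffding inequality, its absolute value is at most $t^{0.6}$ for all $t\ge t_0$, except with probability at most $\sum_{t\ge t_0}2e^{-t^{0.2}/(2A^2)}$. It is also almost surely $o(t)$.

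**Window averages.** Suppose the running averages of a bounded sequence converge, and fix $c>0$. Then its averages over windows $[t,t']$ with $t'\ge(1+c)t$ converge to the same limit as $t\to\infty$.

**Counter machines [20].** A two-counter machine has finitely many states. In each state it increments a counter, or tests a counter and decrements it if it is nonzero, or halts. The next state may depend on the test. There are a fixed such machine and a computable map $M\mapsto\nu(M)$ such that the machine halts from counter values $(\nu(M),0)$ exactly when the Turing machine $M$ halts.

### 2. Proof of Proposition 1

In this proof only, put $V_i=v_{i+}+v_{i-}$, $V=\sum_iV_i$ and $\Delta_i=v_{i+}-v_{i-}$. The vector $\zeta$ is uniform. Each $(\omega_i,\zeta_i)$ is also uniform, because $K_{ii}=0$. Averaging first over $s$ gives

$$2L=(1-\eta^2)\big[(1-V)^2+|\Delta|^2\big]+\eta^2\Big[(1.1-V)^2+\eta^4\sum_iV_i^2+\frac{1+\eta^4}2|\Delta|^2\Big].$$

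This is independent of $K$, strictly convex, and minimized at $v^*$.

Gradient flow reads $\dot a_k=-a_k\partial_{v_k}L$ and $\dot b_k=b_k\partial_{v_k}L$. The function

$$\Psi=\sum_k\Big(\frac{a_k^2+b_k^2}2-v_k^*\log|a_k|\Big)$$

is bounded below and satisfies $\dot\Psi=-(v-v^*)\cdot\nabla_vL=-2(L-\min L)$. Since $L$ is nonincreasing, $L\to\min L$, and hence $v\to v^*$. ∎

### 3. Proof of Theorem 1

Put $\Delta_i=a_{i+}^2-a_{i-}^2$, so that

$$V_i=2e^{Z_i/2}\cosh(Y_i/2),\qquad \Delta_i=V_i\tanh(Y_i/2). \tag{A1}$$

Let $t_*$ be the first time at which some $b_k^2>e^{-\eta^5t}$. Before $t_*$, setting $b=0$ in the residual changes each increment considered below by $O_\eta(e^{-\eta^5t})$. These errors are summable, so we compute drifts at $b=0$.

We apply the martingale bound to the martingale parts, stopped at $t_*$, of finitely many quantities. They are $Z_i$, $Y_i$, $\log\cosh(Y_i/2)$, $(V-1)^2$, the running sums of $\log(1-\eta^2r^2x_k^2)$, and the functions $\hat\phi_{iq}$ of Step 5. All have bounded increments by Step 1. We work on the event that all these bounds hold. Steps 1–3 concern times up to $t_*$, and Step 4 shows that $t_*=\infty$.

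**Step 1: Confinement.** Every input is zero or lies in $[0.9,2.1]$. While all $a_k^2\le2$, we have $|r|\le C$, and each $a_k^2$ changes by a factor $1+O(\eta)$.

If $a_k^2\ge3/2$ and $x_k\neq0$, then $r<0$, so $a_k^2$ decreases. If $V\le0.4$, then $r>0$, so no $a_k^2$ decreases. The bounds $a_k^2\le2$ and $V\ge1/3$ are therefore preserved.

**Step 2: Fast variables.** A sample with $x_{i+}=x_{i-}$ leaves $Y_i$ unchanged. For any other sample, condition on everything except $s_i$. The inputs of pair $i$ are $(2\beta,0)$ or $(0,2\beta)$, with $\beta=1+O(\eta^2)$. The corresponding residuals are $r_0\mp\beta\Delta_i$. The mean increment of $Y_i$ is

$$\log\frac{1+2\eta\beta(r_0-\beta\Delta_i)}{1+2\eta\beta(r_0+\beta\Delta_i)}=-4\eta(1+O(\eta))\Delta_i .$$

Thus the drift of $Y_i$ always points toward zero. Summing from its last sign change, or from $t_0$, gives

$$|Y_i(t)|=O_\eta(t^{0.6}). \tag{A2}$$

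Together with (A1) and $\max_jZ_j\le\log4$, this proves the bound on trailing pairs in (a).

The increments of $Y_i$ are $O(\eta|r|)$. The increment of $V$ is $2\eta rf+O(\eta^2r^2)$. A plain sample has $f=V+s\cdot\Delta$, so

$$\mathbb E[rf]=V(1-V)-|\Delta|^2+O(\eta^2),\qquad \mathbb E[r^2]\le(V-1)^2+|\Delta|^2+C\eta^2 .$$

Taylor's theorem, with $V_i\le4$ and $V\ge1/3$, now yields

$$\begin{aligned}
\operatorname{drift}\log\cosh(Y_i/2)&\le-\tfrac14\eta\Delta_i^2+C\eta^2\,\mathbb E[r^2],\\
\operatorname{drift}\,(V-1)^2&\le-\eta(V-1)^2+C\eta(|\Delta|^2+\eta^2).
\end{aligned}\tag{A3}$$

Let $\Sigma_\Delta$ and $\Sigma_V$ be the sums of $|\Delta|^2$ and $(V-1)^2$ over $[t',t)$. Sum (A3), and bound the boundary terms by (A2). Up to additive terms $O_\eta(t^{0.6})$,

$$\Sigma_\Delta\le C\eta\big(\Sigma_V+\Sigma_\Delta+\eta^2(t-t')\big),\qquad \Sigma_V\le C\big(\Sigma_\Delta+\eta^2(t-t')\big).$$

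Hence $\Sigma_V\le C\eta^2(t-t')$ and $\Sigma_\Delta\le C\eta^3(t-t')$, up to such terms. Define

$$\mathcal E=\eta+\frac{(V-1)^2}{\eta}+\frac{|\Delta|^2}{\eta^2}.$$

Then $|V-1|\le\mathcal E$, $|\Delta|\le\mathcal E$, and

$$\sum_{\tau=t'}^{t-1}\mathcal E(\tau)\le C\eta(t-t')+O_\eta(t^{0.6}). \tag{A4}$$

**Step 3: The game.** A plain sample adds $2\log(1+2\eta r)$ to every $Z_i$. A marked sample adds $\psi_0(z_i)-\omega_i\psi_1(z_i)$, where $z_i=\eta(1+\eta^2\zeta_i)r$ and

$$\psi_0(z)=2\log(1+z)+\log(1+2z),\qquad \psi_1(z)=2\log(1+z)-\log(1+2z).$$

Note that $\psi_1(0)=0$ and $\psi_1'(z)=2z+O(z^2)$. With $\bar r=1.1-V$, the marked residual is

$$r=\bar r-\eta^2\sum_j\zeta_jV_j-\sum_j(1+\eta^2\zeta_j)\frac{1+\omega_j}2s_j\Delta_j .$$

Given $(\omega,\zeta)$, the last sum has mean zero. Dropping it changes the mean increment by $O(\eta^2|\Delta|^2)$. After it is dropped,

$$z_i=\eta\bar r+\eta^3\Big(\bar r\zeta_i-\sum_j\zeta_jV_j\Big)+O(\eta^5).$$

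We have $\mathbb E\omega_i=\mathbb E\zeta_j=0$, $\mathbb E[\omega_i\zeta_j]=K_{ij}$ and $K_{ii}=0$. Expanding around $\eta\bar r$ shows that the mean increment on marked samples is

$$\psi_0(\eta\bar r)+2\eta^4\bar rV(Kp)_i+O(\eta^5+\eta^2|\Delta|^2).$$

Marked samples have probability $\eta^2$, and $\bar rV=0.1+O(|V-1|)$. Therefore

$$\operatorname{drift}Z_i=(\text{a term independent of }i)+\kappa\big[(Kp)_i+O(\mathcal E)\big]. \tag{A5}$$

By (A4), this proves (b) with $K$ in place of $B$.

**Step 4: Balance.** Fix $k$, and choose $s$ so that the plain sample has $x_k=2$. Compare it with a marked sample having the same $s$ and $\omega=\mathbf 1$. Their residuals differ by $0.1+O(\eta^2)$, and each has probability at least $c\eta^2$. Hence $\mathbb E[r^2x_k^2]\ge c\eta^2$. If $b_k\neq0$, the law of balance gives

$$[\log(a_kb_k)^2]_{t_0}^t\le-c\eta^4(t-t_0)+O_\eta(t^{0.6}).$$

At time $t$, some pair $j$ has $V_j\ge1/(3n)$. By (A1) and (A2), $[Z_j]_{t_0}^t\ge-O_\eta(t^{0.6})$. Step 3 and the identity $\log a_{i\pm}^2=(Z_i\pm Y_i)/2$ then give, for every $k$,

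$$[\log a_k^2]_{t_0}^t\ge-C\eta^6(t-t_0)-O_\eta(t^{0.6}).$$

Subtracting the two estimates,

$$\log b_k^2(t)\le-t_0-2\eta^5(t-t_0)+O_\eta(t^{0.6})<-\eta^5t .$$

A coordinate with $b_k=0$ stays zero. Thus $t_*=\infty$, and (a) is proved.

**Step 5: A single pair.** Fix $q$, put $\xi_\pm=\log(2a_{q\pm}^2)$, and consider the hexagon

$$H=\{\xi:\ |\xi_+|\le0.5,\ |\xi_-|\le0.5,\ |\xi_+-\xi_-|\le0.6\}.$$

We claim that every sample keeps $\xi$ in $H$, provided that the other pairs and $b$ together contribute at most $\eta$ to $f$ in absolute value.

The inputs of pair $q$ are $\beta(2,0)$, $\beta(0,2)$ or $\beta(1,1)$, with $\beta=1+O(\eta^2)$. Accordingly, let $F$ be $e^{\xi_+}$, $e^{\xi_-}$ or their mean. Then $r=\beta(y'-F)$ for some $y'$ with $|\log y'|\le0.1$, since $\log1.1<0.1$. The update is

$$F\mapsto F\big(1+\beta'\eta(y'-F)\big)^2,\qquad 0<\beta'<3 .$$

This map is increasing on $[0,2]$ and moves $F$ toward $y'$ without crossing it. So $\xi$ moves horizontally, vertically or diagonally, part of the way to the point where $F=y'$.

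In the first two cases that point is $(\log y',\xi_-)$ or $(\xi_+,\log y')$, which lies in $H$. In the third case the difference $Y_q=\xi_+-\xi_-$ is unchanged, and the point has coordinates $\log y'\pm Y_q/2-\log\cosh(Y_q/2)$. These are at most $0.1+0.3+0.045$ in absolute value. The claim follows by convexity of $H$.

Now let $\mathcal P$ be the Markov operator of $\xi\in H$ when $b$ and all other pairs vanish. It does not depend on $K$, because $(\omega_q,\zeta_q)$ is uniform. Restricted to pair $q$, one step has Jacobian

$$\mathsf J=I-2\eta\,xx^T\operatorname{diag}(a^2)+O(\eta^2),\qquad \mathbb E[xx^T]=2I+O(\eta^2).$$

On $H$ we have $a_{q\pm}^2>0.3$, so $\mathbb E|\mathsf Je|^2\le(1-\eta)^2|e|^2$ for every vector $e$. Integrating along segments shows that two copies driven by the same sample have their expected distance multiplied by at most $1-\eta$.

Hence $\mathcal P$ has a unique invariant law $\pi$. For Lipschitz $\phi$, the function $\hat\phi=\sum_{l\ge0}(\mathcal P^l\phi-\pi\phi)$ is Lipschitz and satisfies

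$$\phi+\mathcal P\hat\phi-\hat\phi=\pi\phi . \tag{A6}$$

We extend $\hat\phi$ to a bounded Lipschitz function on $\mathbb R^2$. Integrating (A3) for this single pair against $\pi$ gives $\pi\mathcal E\le C\eta$.

For $i\ne q$, let $\phi_{iq}(\xi)$ be the drift of $Z_i-Z_q$ computed with the residual of pair $q$ alone. It depends on $K$ only through the law of $(\omega_i,\zeta_i,\omega_q,\zeta_q)$, which is

$$\tfrac1{16}\big(1+K_{iq}\omega_i\zeta_q+K_{qi}\omega_q\zeta_i\big).$$

Therefore $\pi\phi_{iq}=\kappa(\gamma_0+\gamma_1K_{iq}+\gamma_2K_{qi})$, with coefficients that depend only on $\eta$. This defines the $\gamma$'s.

By (A5), $\pi\phi_{iq}=\kappa(K_{iq}+O(\eta))$ for every allowed $K$. This gives the stated bounds on the $\gamma$'s. It also gives $B=K+O(\eta)$, which completes (b). For rational $\eta$ and $K$, the numbers $\mathcal P^l\phi_{iq}(0)$ are explicit finite sums and converge to $\pi\phi_{iq}$ at rate $(1-\eta)^l$. The $\gamma$'s are thus computable.

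**Step 6: A leading pair.** Suppose $q$ leads on $[t',t)$. By (a), the other pairs and $b$ contribute summably small amounts to $f$.

If $t-t'=O_\eta(t^{0.6})$, then (c) follows from bounded increments. Otherwise, (A4) supplies a time among the first $O_\eta(t^{0.6})$ steps at which $\mathcal E\le C\eta$. At that time $2a_{q\pm}^2=1+O(\eta)$, so $\xi\in H$. By Step 5, $\xi$ stays in $H$ until time $t$. By (A6), the drift of $Z_i-Z_q+\hat\phi_{iq}(\xi)$ is then $\kappa B_{iq}$ plus a summable error. This proves (c).

If $q$ leads forever, then eventually $\xi\in H$ and $v_{q\pm}\ge1/4$. By (A6), the partial sums of $\phi(\xi)-\pi\phi$ equal a martingale with bounded increments plus a bounded term. They are almost surely $o(t)$. Applying this to a countable dense family of Lipschitz functions proves (d), where $\pi_q$ is the law of the model under $\pi$. ∎

### 4. Following an Expanding Orbit

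While $q$ leads, the gap $Z_q-Z_i$ decreases at rate $\kappa B_{iq}$. We first describe this motion without noise.

Consider a finite or infinite sequence of pairs $q_{m_0-1},q_{m_0},\dots$, where $q_m$ leads during *phase* $m$. Define

$$E_m=\{g\in\mathbb R^n:g_{q_{m-1}}=g_{q_m}=0\},\qquad \Phi_mg=g-\frac{g_{q_{m+1}}}{B_{q_{m+1}q_m}}B_{\cdot\,q_m}.$$

The linear map $\Phi_m:E_m\to E_{m+1}$ advances the gaps until $q_{m+1}$ catches up. An *orbit* is a sequence $g^m\in E_m$, $m\ge m_0$, with $g^{m+1}=\Phi_mg^m$. Phase $m$ has duration $D_m=g^m_{q_{m+1}}/B_{q_{m+1}q_m}$.

The orbit is *regular*, with constants $\rho>1$ and $C_0$, if the following hold.

- **(R1)** $B_{q_mq_{m-1}}\ge2C_1\eta$ and $B_{q_{m-1}q_m}\le-2C_1\eta$.
- **(R2)** $\rho^m/C_0\le g_i^m\le C_0m\rho^m$ for $i\notin\{q_{m-1},q_m\}$.
- **(R3)** $|(\Phi_{m-1}\cdots\Phi_le)_i|\le C_0\,l\rho^{-l}|e|\,g_i^m$ for $m_0\le l\le m$, $e\in E_l$ and all $i$.
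- **(R4)** If the orbit is finite, its last pair $q$ has $B_{iq}<0$ for all $i\ne q$.

For a fixed $c_*>0$, call phase $m$ *long* if $D_m\ge c_*(\rho^{m_0}+\sum_{l<m}D_l)$.

Put $t_0=\lceil\rho^{m_0}\rceil$, $h_m=\rho^{0.8m}$ and $q=q_{m_0}$. Let $U$ be the nonempty open set of states satisfying

$$|a_{q\pm}^2-\tfrac12|<\tfrac1{10},\quad |Y_i|<1,\quad b_k^2<e^{-t_0},\quad h_{m_0}<Z_q-Z_i-g_i^{m_0}<2h_{m_0}\ \ (i\ne q). \tag{A7}$$

These states are admissible when $m_0$ is large.

**Lemma 1.** *Fix $\eta,K,\rho,C_0,c_*$. There is $m_*$ such that, for every regular orbit with $m_0\ge m_*$ and every start in $U$, the following holds with probability at least $0.99$. The conclusions of Theorem 1 hold, and there are times $t_0=T_{m_0}<T_{m_0+1}<\cdots$ such that:*

1. *On $[T_m,T_{m+1}]$, every pair other than $q_m$ and $q_{m+1}$ trails.*
2. *If the orbit is finite, its last pair eventually leads forever.*
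3. *If two different pairs each lead infinitely many long phases, the run does not settle.*

*Under the hypothesis of part 3, $\mathbb E\mu_t$ does not converge.*

*Proof.* Work on the event of Theorem 1. Constants may now depend on the fixed quantities, and $o(\cdot)$ refers to $m_0\to\infty$, uniformly in $m$.

Let $\tilde g^m$ be the vector of gaps $Z_{q_m}-Z_i$ at time $T_m$, with its $q_{m-1}$ coordinate replaced by zero. We show by induction that the replaced gap lies in $[h_m,2h_m]$, and that

$$\tilde g^{m+1}=\Phi_m\tilde g^m+O(h_m),\qquad T_{m+1}-T_m=\tilde D_m/\kappa+O(h_m), \tag{A8}$$

where $\tilde D_m=\tilde g^m_{q_{m+1}}/B_{q_{m+1}q_m}$.

Assume this for earlier phases. By (A7), (R3) and linearity, the accumulated relative error in each coordinate is $O(\sum_{l\ge m_0}l\rho^{-0.2l})=o(1)$. Thus, coordinatewise,

$$\tilde g^m=(1+o(1))g^m,\qquad \Phi_m\tilde g^m=(1+o(1))g^{m+1}. \tag{A9}$$

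By (R2), all times considered in phase $m$ are $O(m\rho^m)$. At such times $t^{0.7}=o(h_m)$.

*The phase.* Let $T'$ be the first time after $T_m$ at which a pair other than $q_m$ has gap at most $h_m/2$. Up to $\min(T',T_m+\lceil\tilde D_m/\kappa\rceil)$, Theorem 1(c) shows that the gaps follow their linear motions within $o(h_m)$. The linear motion closes the gap of $q_{m+1}$ by the second of these times, so the minimum is $T'$.

The gap of $q_{m-1}$ stays above $h_m-o(h_m)$, by (R1). For $i\notin\{q_{m-1},q_m,q_{m+1}\}$, the gap stays above $c\rho^m$, by (A9) and (R2) at the two ends of its linear motion. So $T'$ is triggered by $q_{m+1}$. It follows that $T'-T_m=\tilde D_m/\kappa+O(h_m)$, and the gaps at $T'$ equal $\Phi_m\tilde g^m+O(h_m)$.

*The change of leader.* At $T'$, all pairs except $q=q_m$ and $q'=q_{m+1}$ are at least $c\rho^m$ behind. Increments are bounded, so these pairs trail for any further $O(h_m)$ steps. During those steps, (R1) gives

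$$(Bp)_{q'}-(Bp)_q=B_{q'q}p_q-B_{qq'}p_{q'}+o(1)\ge2C_1\eta-o(1).$$

By Theorem 1(b), $Z_{q'}-Z_q$ reaches $h_{m+1}$ within $O(h_m)$ steps. Let $T_{m+1}$ be the first time it does. The constants obtained do not depend on those of earlier phases, so (A8) and part 1 follow.

*The last phase.* In a last phase $m$, (R4) and Theorem 1(c) bound every gap below by $h_m+c(t-T_m)-C_2t^{0.6}$ for as long as $q_m$ leads. This exceeds $t^{0.7}$ for all $t\ge T_m$, which proves part 2.

*Failure to settle.* Let $\bar T_m=t_0+\sum_{l<m}D_l/\kappa$. By (A8) and (A9), $T_m=(1+o(1))\bar T_m$. If phase $m$ is long, $q_m$ therefore leads throughout the middle third of $[\bar T_m,\bar T_{m+1}]$. This is a deterministic window $[t,t']$ with $t'\ge(1+c)t$.

Let $q$ be one of the two pairs in part 3, and put $\phi(v)=\min(1,4|v_{q+}+v_{q-}|)$. By Theorem 1(a), $\phi=1$ on infinitely many such windows, and $\phi\to0$ along infinitely many others. Its running averages cannot converge. On the same two families of windows, $\mathbb E\phi$ is at least $0.99$ and eventually at most $0.02$, respectively. So $\mathbb E\mu_t$ cannot converge either. ∎

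### 5. Proof of Theorem 2

Take $n=3$, with indices modulo 3, and set $K_{i+1,i}=1/20$ and $K_{i-1,i}=-1/10$. All probabilities in (2) are rational. Hence $\mathcal D_{\eta,K}$ is uniform sampling from a finite list, with repetitions.

**Part 1.** Here $b=0$ at all times, and Step 1 above gives boundedness. While $V<1/3$, every step increases each $Z_i$ by at least $c\eta$, so $V$ reaches $1/3$. The state reached is admissible for every sufficiently large time label $t_0$. It therefore suffices to show that the run almost surely fails to settle on the event used to prove Theorem 1.

Consider the convex function

$$W=2\log\sum_ie^{Z_i/2}-\frac13\sum_iZ_i,$$

which is unchanged by a common shift of the $Z_i$. Its gradient is $\hat p-\frac13\mathbf 1$, where $\hat p_i\propto e^{Z_i/2}$ and $\sum_i\hat p_i=1$. Since $2e^{Z_i/2}=(V_i^2-\Delta_i^2)^{1/2}$, we have $\hat p=p+O(\mathcal E)$. For an increment $e=O(\eta)$ of $Z$, Taylor's theorem gives

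$$W(Z+e)-W(Z)\ge(\hat p-\tfrac13\mathbf 1)\cdot e+\tfrac18\hat p_1\hat p_2(e_1-e_2)^2 .$$

Our matrix satisfies $(p-\frac13\mathbf 1)^TKp=\frac1{40}|p-\frac13\mathbf 1|^2$. By (A5), the first term has mean $\kappa[\frac1{40}|p-\frac13\mathbf 1|^2+O(\mathcal E)]$.

Suppose that $|p-\frac13\mathbf 1|\le0.1$ and that $\mathcal E$ is below a small constant. Then all $\hat p_i\ge1/5$, and marked samples have $r\ge0.05$. With probability at least $c\eta^2$, the sample is marked with $\omega_1\neq\omega_2$ and $\zeta_1=\zeta_2$. In that case $|e_1-e_2|=2\psi_1(z_1)\ge c\eta^2$. The second term then has mean at least $c\kappa$.

In every state, the drift of $W$ is therefore at least $\kappa(c-C\mathcal E)$. By (A4) and the martingale strong law, $W$ grows at least linearly. Since $W\le\max Z-\min Z+2\log3$, there is $c'>0$ such that, for every large $t$, some pair trails throughout $[t,(1+c')t]$.

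Suppose the run settled. Then the running averages of $p$ would converge to some $\bar p$. By the fact on window averages, $\bar p$ would have a zero coordinate. Choose $q$ with $\bar p_{q-1}=0<\bar p_q$. Then

$$(K\bar p)_{q+1}-(K\bar p)_q=\frac{\bar p_q}{20}+\frac{\bar p_{q+1}}{10}\ge\frac1{20}.$$

By Theorem 1(b) and $B=K+O(\eta)$, the difference $Z_{q+1}-Z_q$ grows linearly. Thus $p_q\to0$, contradicting $\bar p_q>0$.

**Part 2.** The matrix $B$ is circulant, and $\rho=-B_{i-1,i}/B_{i+1,i}=2+O(\eta)$. Let $q_m=m\bmod3$, and let $g^m$ have the single nonzero coordinate $g^m_{q_{m+1}}=\rho^m$. This is an orbit satisfying (R1) and (R2). Condition (R3) holds because each $E_m$ is one-dimensional. Every phase is long for a suitable $c_*$, so Lemma 1 applies. ∎

### 6. Proof of Theorem 3

We build a regular orbit with $\rho=2$ whose phase durations store the counters of the machine from Section A.1.

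**Step 1: Rules and scores.** Use registers $\nu_1,\dots,\nu_J$. They consist of the two counters, a counter of elapsed steps, and one 0/1 flag for each state.

A testing state has two rules, one for each outcome. Every other state has one rule, and $\star$ is the rule of the halting state. A nonhalting rule $j$ adds $\lambda_{j\alpha}\in\{-1,0,1\}$ to $\nu_\alpha$. Give each rule the score

$$S_j(\nu)=S_j^0+2\sum_{\alpha\in I_j}\nu_\alpha .$$

For the zero outcome of a test, $S_j^0=0$, and $I_j$ consists of the tested counter and the flags of all other states. For every other rule, $S_j^0=1$, and $I_j$ consists of the flags of all other states.

In any configuration, the correct rule has score at most 1. Every other score is larger by at least 1. One machine step changes each score by at most 4.

**Step 2: The matrix.** Arrange $N=4(J+1)$ *slots* in the cyclic order

$$A_0,P_0,A_0',P_0',\ A_1,P_1,A_1',P_1',\ \dots,\ A_J,P_J,A_J',P_J'.$$

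Slot $P_0$ contains one pair for each rule. Every other slot contains one pair. This fixes $n$.

The lead will pass through the slots in order, with one machine step per round. The name of a slot also denotes the normalized duration $2^{-m}D_m$ of its most recent phase. We want these variables to be updated as follows, with subscripts $\alpha\pm1$ taken modulo $J+1$:

$$\begin{aligned}
P_\alpha&\leftarrow\tfrac12P'_\alpha+\tfrac12P'_{\alpha-1},\\
P'_\alpha&\leftarrow\tfrac12P_{\alpha+1}+\tfrac12P_\alpha,\\
A'_\alpha&\leftarrow\tfrac12A_{\alpha+1}+\tfrac32P_{\alpha+1}-\tfrac12A'_{\alpha+1}+A_\alpha,\\
A_\alpha&\leftarrow A'_\alpha+(\lambda_{j\alpha}-1)P_0\qquad(\alpha\ge1),\\
G_j&\leftarrow2^{-N}(G_j-A_0)+\Big\{\tfrac12A_0'+S_j^0P_0'+2\sum_{\alpha\in I_j}(A_\alpha-P_\alpha)\Big\},\\
A_0&\leftarrow\min_jG_j .
\end{aligned}\tag{A10}$$

In the fourth line, $j$ is the rule that last led in slot $P_0$. The variable $G_j$ is the normalized gap of rule $j$ at the start of slot $A_0$. Terms are listed from oldest to newest.

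Let pair $i$ lie in the slot that follows slot $X$. Its *formula* is the right side of the update for $X$. If $i$ is a rule, its formula is the expression in braces for $G_i$. Define $B$ as follows.

- If $q$ is in slot $X$, then $B_{iq}=1$.
- If $q$ is in the same slot as $i$, then $B_{iq}=0$.
- If the slot of $q$ is $l$ places before $X$, where $1\le l\le N-2$, then $B_{iq}$ is $-2^l$ times the coefficient of that slot in the formula of $i$. In the fourth line of (A10), take $j=q$.

Finally, replace the column of the halting rule by $B_{i\star}=-1$ for all $i\ne\star$.

This matrix produces (A10). The gap of $i$ is zero while $i$ leads. It then accumulates the terms of its formula during $N-2$ phases, and it is used up at unit rate during slot $X$. The factor $2^l$ converts between the normalizations of the two phases. A rule that is not selected keeps its remaining gap, which gives the term $2^{-N}(G_j-A_0)$.

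The oldest term of each formula belongs to the slot just after that of $i$ and has a positive coefficient. So $B$ has the signs required in (R1). Condition (R4) holds by the choice of the last column.

**Step 3: The orbit computes.** Start at slot $A_0$, with a phase index $m_0$ at least as large as every initial register. Choose the initial gaps to be the partial sums of the formulas for the fictitious past values

$$P_\alpha=P'_\alpha=1,\qquad A_\alpha=\nu_\alpha+1\ \ (\alpha\ge1),\qquad A_0=G_j=1,\qquad A'_\alpha=A_\alpha+1 .$$

The updates preserve $P_\alpha=P'_\alpha=1$, and each new $A'_\alpha$ equals $A_\alpha+1$. Selecting rule $j$ therefore adds $\lambda_{j\alpha}$ to $A_\alpha$.

It remains to check that the correct rule is selected. Put $R_j=G_j-A_0\ge0$. Then

$$G_j=2^{-N}R_j^{\rm old}+\tfrac12A_0'+S_j(\nu),\qquad R_j\le2^{-N}R_j^{\rm old}+S_j(\nu).$$

We claim that $R_j\le2S_j(\nu)+1$. If this held in the previous round, then $R_j^{\rm old}\le2S_j(\nu)+9$, and the claim follows since $N\ge8$.

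For the correct rule, $2^{-N}R_j^{\rm old}\le11/256<1/2$. It is therefore the unique minimizer of $G_j$, and every other rule has $R_j\ge1/2$. Moreover $1\le A_0\le4$ by induction, because

$$\tfrac12(A_0^{\rm old}+1)\le A_0\le\tfrac12(A_0^{\rm old}+1)+\tfrac32 .$$

Every nonempty partial sum of a formula is now at least $1/2$. All variables are $O(m)$, since the registers are at most $m$. This proves (R2), with a constant independent of the input. The orbit ends at $\star$ exactly when the machine halts.

**Step 4: Stability.** Keep the sequence of leaders fixed, and propagate a vector $e\in E_l$ with $2^{-l}|e|=1$. For the first $2N$ phases its normalized size is $O(1)$. After that, its variables obey the linear recursions (A10), with the minimum replaced by the selected rule.

Listed in time order, the $P$ and $P'$ variables satisfy

$$P^{(k)}=\tfrac12\big(P^{(k-1)}+P^{(k-N/2+1)}\big).$$

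The companion matrix is stochastic, irreducible and aperiodic. These variables thus converge geometrically to a limit $\bar P=O(1)$.

Subtract $\bar P$ times the orbit of Step 3, which solves the same recursions. The remainder starts with size $O(l)$, and its $P$ and $P'$ variables decay geometrically. We bound its other variables in turn.

- The differences $Q_\alpha=A'_\alpha-A_\alpha$ satisfy $Q_\alpha\leftarrow-\frac12Q_{\alpha+1}+\frac32P_{\alpha+1}$, so they decay geometrically.
- For $\alpha\ge1$, we have $A_\alpha\leftarrow A_\alpha+Q_\alpha+(\lambda_{j\alpha}-1)P_0$. The increments are summable, so $A_\alpha=O(l)$.
- Since $|A_0|\le\max_j|G_j|$ and $A_0'=A_0+Q_0$, we have $\max_j|G_j|\le(\frac12+2^{1-N})\max_j|G_j^{\rm old}|+O(l)$. So $G_j=O(l)$.

Consequently $\Phi_{m-1}\cdots\Phi_le=\bar Pg^m+O(l\,2^m)$. With the lower bound in (R2), this proves (R3), again uniformly in the input.

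**Step 5: Realization by SGD.** Multiply $B$ by a positive rational constant so that $\|B\|\le1/4$. The maps $\Phi_m$ are unchanged. Take $\eta$ rational and small enough for Theorem 1 and (R1). For $i\neq j$, set

$$K_{ij}=\frac{\gamma_1(B_{ij}-\gamma_0)-\gamma_2(B_{ji}-\gamma_0)}{\gamma_1^2-\gamma_2^2}.$$

This matrix is computable and satisfies (3). Since $K=B+O(\eta)$, we have $\|K\|\le1/2$ for small $\eta$.

Suppose the machine does not halt, and let $\alpha$ index the step counter. For large $m$, the phases in slots $A_\alpha$ and $A'_\alpha$ have $D_m\ge c\,m2^m$, while $\sum_{l<m}D_l\le Cm2^m$. These phases are long, with a constant $c_*$ independent of the input.

The threshold $m_*$ of Lemma 1 is therefore one fixed integer. Given $M$, take $m_0=\max(m_*,\nu(M),1)$ and compute $g^{m_0}$. Then search for a rational point $\theta_M$ satisfying (A7). The search terminates because (A7) consists of strict computable inequalities defining a nonempty open set $U$. This set is the required neighborhood.

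Theorem 1(a) gives boundedness and the exponential decay of $u_k^2-w_k^2=4a_kb_k$. If $M$ halts, part 2 of Lemma 1 and Theorem 1(d) give the first alternative. Otherwise $\star$ always trails, by part 1 of the lemma, and part 3 gives the remaining claims. ∎
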